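\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\journal{arXiv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gal}{\operatorname{Gal}}

\begin{document}

\begin{frontmatter}

\title{On underdispersed count exponential families with a closed-form mean parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which underdispersed exponential families for counts can be written in closed form in terms of their mean. Consider a natural exponential family on the non-negative integers whose mean $\mu$ is unbounded and whose variance is at most $\mu$ for all large $\mu$. Its likelihood or variance function has a closed form in $\mu$ if and only if it is a Poisson family reweighted by a polynomial. The variance is then $\mu-d+O(1/\mu)$, where $d$ is the degree of the polynomial. A closed form here may use algebraic equations, integration and arbitrary entire functions, followed by the solution of linear differential equations, but not transcendental root-finding. More generally, if the variance is $O(\mu)$, a closed form exists exactly when the normalizing function is $Pe^{Q}$ for polynomials $P$ and $Q$, and the variance-to-mean ratio then tends to a positive integer. Four practical implications are discussed. In particular, the mean-parametrized Conway--Maxwell--Poisson distribution has a closed form only in its geometric and Poisson cases.
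\end{abstract}

\end{frontmatter}

\section{Introduction}

Overdispersed counts can be modelled by the negative binomial distribution, whose likelihood is an explicit function of its mean. A leading model for underdispersed counts is the Conway--Maxwell--Poisson (CMP) distribution \citep{SMKBB}, parametrized via its mean as in \citet{Huang17}. \citet{Huang20} showed that this model can be arbitrarily underdispersed: at every mean it can approach the count distribution of least variance. He proposed this property as a test for future generalizations of the Poisson distribution. The model has a cost, however, because each evaluation of its likelihood requires the numerical solution of a transcendental equation. This paper asks whether a better choice of family could remove that cost.

A natural exponential family for counts has probability mass function (pmf)
\begin{equation}
\Pr(Y=y)=\frac{w_y\lambda^y}{Z(\lambda)}\ ,\quad y=0,1,2,\ldots,\qquad Z(\lambda)=\sum_{y=0}^\infty w_y\lambda^y\ ,
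\label{eq:pmf}
\end{equation}
with weights $w_y\ge0$ and rate $0<\lambda<\rho$, where $\rho\in(0,\infty]$ is the radius of convergence of $Z$. The CMP distribution with dispersion $\nu\ge0$ has $w_y=(y!)^{-\nu}$. The mean of (\ref{eq:pmf}) is $m(\lambda)=\lambda Z'(\lambda)/Z(\lambda)$ and the variance is $\lambda m'(\lambda)$. We call (\ref{eq:pmf}) a \emph{count family} if $m(\lambda)\to\infty$ as $\lambda\uparrow\rho$, so that all large means are available, as a log-linear regression requires. Write $\lambda(\mu)$ for the inverse of $m$, and $V(\mu)$ and $p_y(\mu)$ for the variance and pmf at mean $\mu$. Then
\begin{equation}
\frac{\lambda'(\mu)}{\lambda(\mu)}=\frac{1}{V(\mu)}\quad\text{ and }\quad p_y'(\mu)=\frac{y-\mu}{V(\mu)}\,p_y(\mu)\ .
\label{eq:score}
\end{equation}

We use a deliberately wide notion of closed form.

\begin{definition}
\label{def:cf}
A real-analytic function of $\mu$ has a \emph{closed form} if, on some disc $U\subset\CC$ centred at a point of its domain, its holomorphic extension is the last term of a sequence $f_0=\mu,f_1,\ldots,f_n$ of holomorphic functions built as follows. For some $k\le n$, each $f_j$ with $1\le j\le k$ is
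\begin{enumerate}[(i)]
\item $\Phi(f_0,\ldots,f_{j-1})$ for an arbitrary entire function $\Phi$ on $\CC^j$, or
\item the derivative or an antiderivative of an earlier term, or
\item a root of a non-zero polynomial whose coefficients are earlier terms,
\end{enumerate}
and each $f_j$ with $k<j\le n$ is
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item a solution of an equation $f^{(d)}+a_{d-1}f^{(d-1)}+\cdots+a_0f=0$ whose coefficients are rational expressions in earlier terms and their derivatives.
\end{enumerate}
\end{definition}

Steps (i)--(iii) produce all elementary and algebraic functions, the gamma, digamma, error and Bessel functions, and all their compositions. They even allow $Z$ itself as a known function when it is entire. Step (iv) adds the hypergeometric functions, and includes further arithmetic, integration and exponentiation as special cases. Since $U$ may be arbitrarily small, piecewise formulas, such as those involving $\lfloor\mu\rfloor$, are also covered. What is not allowed is the inversion of a general transcendental function, as in Lambert's $W$.

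By (\ref{eq:score}) and step (iv), if one of $\lambda$, $V$ or a single non-zero $p_y$ has a closed form, then so do all of them. We then say that the family has a closed form.

\begin{theorem}
\label{thm:main}
Suppose that a count family satisfies $V(\mu)=O(\mu)$ as $\mu\to\infty$ or, more generally, that
\begin{equation}
\limsup_{\mu\to\infty}\frac{\log\lambda(\mu)}{\log\mu}>0\ .
\label{eq:growth}
\end{equation}
Then the following are equivalent:
\begin{enumerate}[(a)]
\item the family has a closed form;
\item $Z=Pe^{Q}$ for polynomials $P$ and $Q$;
\item $\lambda(\mu)$ is an algebraic function.
\end{enumerate}
In this case $V(\mu)/\mu$ converges to the positive integer $\deg Q$ as $\mu\to\infty$.
\end{theorem}

\begin{corollary}
\label{cor:under}
A count family with $V(\mu)\le\mu$ for all large $\mu$ has a closed form if and only if
\begin{equation}
w_y=\frac{p(y)\,c^y}{y!}\ ,\quad y=0,1,2,\ldots,
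\label{eq:wp}
\end{equation}
for a polynomial $p$ and a constant $c>0$. In this case $V(\mu)=\mu-\deg p+O(1/\mu)$.
\end{corollary}

Thus the negative binomial has no underdispersed counterpart among count families: if $V(\mu)\le 0.99\mu$ for all large $\mu$, or merely $\mu-V(\mu)\to\infty$, then there is no closed form. The families (\ref{eq:wp}) that remain include the Poisson polynomial models of \citet{CJ}. For example, $w_y=(y+a)/y!$ with $a>0$ gives $2\lambda=\mu-a-1+\sqrt{(\mu-a-1)^2+4a\mu}$.

Earlier classifications prescribe the shape of the variance function, such as quadratic \citep{Morris} or cubic \citep{LM}. The explicit count families developed from this theory by \citet{BK} and \citet{BR} are overdispersed. The closest work is that of \citet{BBE}, who studied families whose mean function extends meromorphically to the plane. They treated variance functions that are single-valued or involve one square root, and we take from them the idea of continuing the mean into the complex plane. Entire function theory was applied to the CMP distribution by \citet{GX}, who determined when it is infinitely divisible. To the best of our knowledge, Theorem~\ref{thm:main} is new even for elementary variance functions.

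The proof of Theorem~\ref{thm:main} rests on two lemmas. In both, the poles of $m$ are counted as points of the set $\{|m|>R\}$. All proofs are in the Appendix.

\begin{lemma}
\label{lem:poles}
Let $F\not\equiv0$ be entire, with $\log\max_{|z|=r}|F(z)|\le r^C$ for some $C>0$ and a sequence of radii $r\to\infty$. Let $m=F'/F$ or $m=zF'/F$. If $m$ is not rational, then
\begin{equation}
\text{for every $R>0$, every component of $\{|m|>R\}$ contains a pole of $m$.}
\label{eq:indirect}
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:inverse}
Let $m$ be meromorphic in $\CC$, have only simple poles, and satisfy (\ref{eq:indirect}). Suppose that on some half-line $(x_0,\infty)$ the function $m$ is real and finite, with $m'>0$ and $m(x)\to\infty$ as $x\to\infty$. Then the inverse of $m$ on this half-line has no closed form.
\end{lemma}

Condition (\ref{eq:indirect}) means that the unbounded function $\lambda(\mu)$ can be turned into a bounded one by analytic continuation around loops arbitrarily close to $\mu=\infty$. We show that such loops can be chosen to leave one more term of a closed form unchanged at each stage. At the last stage they leave $\lambda$ itself unchanged, which is a contradiction. The framework is the topological Galois theory of \citet{Khov}. It has been applied to particular equations such as $\tan x-x=a$ by computing their monodromy groups \citep{KMZ}. Our argument needs no such computation, which is why it applies to arbitrary weights.

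\section{Practical implications}

\subsection{The rate of the CMP distribution}

\citet{Huang20} gave bounds on the CMP rate that narrow the numerical search for it. These bounds cannot be sharpened to an exact closed form, for any $\nu>1$ or on any interval of means, even if the normalizing function is regarded as known.

\begin{corollary}
\label{cor:cmp}
The mean-parametrized CMP family with dispersion $\nu\ge0$ has a closed form if and only if $\nu=0$ or $\nu=1$.
\end{corollary}

Table~\ref{tab:1} gives the corresponding answer for some competing families.

\begin{table}[ht]
\centering
\footnotesize
\begin{tabular}{lll}
\hline
Family & weights $w_y$ & closed form\\
\hline
CMP & $(y!)^{-\nu}$, $\nu\ge0$ & iff $\nu\in\{0,1\}$\\
hyper-Poisson$^{[1]}$ & $1/\Gamma(y+\gamma)$, $\gamma>0$ & iff $\gamma=1$\\
power-weighted Poisson$^{[2]}$ & $(y+a)^r/y!$, $a>0$, $r\in\RR$ & iff $r\in\{0,1,2,\ldots\}$\\
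zero-truncated Poisson & $\mathbf{1}(y\ge1)/y!$ & never\\
normalized double Poisson$^{[3]}$ & $(y/e)^{(1-\theta)y}/y!$, $\theta>1$ & never\\
discrete normal on $y\ge0$ & $\exp(-\tau y^2)$, $\tau>0$ & never\\
\hline
\end{tabular}
\caption{Existence of a closed-form mean parametrization. See [1] \citet{SC}, [2] \citet{CP} and [3] \citet{Efron}.}
\label{tab:1}
\end{table}

\subsection{Testing for arbitrary underdispersion}

\citet{Huang20} examined several models in turn and found that they permit less underdispersion as the mean grows. Corollary~\ref{cor:under} allows his test to be carried out for a whole class of models at once. The formula for the rate may be different at each parameter value.

\begin{proposition}
\label{prop:floor}
Let $\Theta\subset\RR^s$ be open and connected, and let the weights $w_y(\theta)$ be real-analytic in $\theta\in\Theta$. Suppose that each $\theta$ gives a count family that has a closed form and satisfies $V_\theta(\mu)\le\mu$ for all large $\mu$. Then
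$$
\liminf_{\mu\to\infty}\ \inf_{\theta}\frac{V_\theta(\mu)}{\mu}>0\quad\text{ and }\quad\lim_{\mu\to\infty}\ \sup_{\theta,\,y}\ p_y(\mu;\theta)=0\ .
$$
In particular, the model is not arbitrarily underdispersed.
\end{proposition}

One might instead accept root-finding and try to avoid the infinite series $Z$. A much simpler argument shows that this also fails the test. Recall that an o-minimal structure is a class of \emph{definable} sets and functions, closed under first-order definitions, in which every definable subset of $\RR$ is a finite union of points and intervals. There is such a structure containing real arithmetic, $\exp$, $\log$ and the gamma function on $(0,\infty)$ \citep{Wilkie,DS}. It contains every finite formula in these functions, together with any inverse of such a formula. It does not contain the floor function or the set of integers.

\begin{proposition}
\label{prop:omin}
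Consider any model for counts, not necessarily an exponential family. Suppose that its parameter set $\Theta\subset\RR^s$ and its generating function $(\theta,t)\mapsto E_\theta(t^Y)$ on $\Theta\times(0,1)$ are definable in an o-minimal expansion of the real field with $\exp$. Then only finitely many point masses are limits of distributions in the model.
\end{proposition}

For (\ref{eq:pmf}) the generating function is $Z(t\lambda)/Z(\lambda)$. Hence, within the scope of Propositions~\ref{prop:floor} and~\ref{prop:omin}, a model that removes either computational burden of the CMP distribution also loses arbitrary underdispersion.

\subsection{Robust likelihoods and quasi-Poisson regression}

The restriction to exponential families is forced by a standard requirement in regression, namely that the score equation for the mean remains unbiased when the distribution is misspecified \citep{GMT}. To recall why, let $p_y(\mu)>0$ be any pmf with mean $\mu$ that is continuously differentiable in $\mu>0$. Suppose that the score $p_Y'(\mu)/p_Y(\mu)$ has expectation zero under every count distribution on at most two points with mean $\mu$. Then the score equals $a(\mu)(Y-\mu)$ for some function $a$, and integrating gives (\ref{eq:pmf}). Corollary~\ref{cor:under} therefore describes all such robust likelihoods that have a closed form and are underdispersed at large means.

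Theorem~\ref{thm:main} also bears on the quasi-Poisson variance $\phi\mu$. A closed-form count family with $V(\mu)/\mu\to\phi<\infty$ exists if and only if $\phi$ is a positive integer, an example being $Z(\lambda)=\exp(\lambda+\lambda^\phi)$.

\subsection{Families on the real line}

The same two lemmas apply to responses that are not counts, with the normal distribution in place of the Poisson.

\begin{proposition}
\label{prop:real}
Let $\kappa$ be a measure on $\RR$ with unbounded support such that $L(u)=\int e^{ux}\kappa(dx)$ is finite for all real $u$. Suppose that the variances of the distributions $e^{ux}\kappa(dx)/L(u)$ are bounded in $u$. Then $u$ has a closed form as a function of the mean if and only if $\kappa$ has a density equal to a polynomial times a normal density.
\end{proposition}

For example, when the scale is fixed, the maximum likelihood estimator of the location parameter of a normal distribution restricted to the integers, or to a half-line, has no closed form in the sample mean.

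\section{Conclusion}

Among count families that are not overdispersed at large means, only the polynomially weighted Poisson families have a closed-form mean parametrization, and their variance-to-mean ratio tends to one. The need to solve numerically for the rate is therefore not a defect peculiar to the CMP distribution. It is shared by every count family whose variance stays below a fixed proportion, less than one, of its mean. This strengthens the case for the CMP distribution as a default model for underdispersed counts.

Our results concern exact formulas and place no limit on the accuracy of approximations. Two questions remain open here. One is to classify the closed-form families for which (\ref{eq:growth}) fails, which include the negative binomial. The other is whether admitting Lambert's $W$, which handles the zero-truncated Poisson, can produce a limiting variance-to-mean ratio below one.

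\appendix

\section{Proof of Lemmas 1 and 2}

Lemma~\ref{lem:poles} uses the following theorem of \citet{Fuchs}, in the form given by \citet[Definition~2.1 and Theorem~2.1]{BRS}.

\begin{Result}
\label{res:fuchs}
Let $D\subset\CC$ be an unbounded domain with unbounded complement, whose boundary consists of piecewise smooth curves. Let $f$ be holomorphic in $D$ and continuous on $\overline D$, with $|f|=R>0$ on $\partial D$ and $|f|>R$ in $D$. Then
$$
\frac{1}{\log r}\ \log\sup_{z\in D,\,|z|=r}|f(z)|\to\infty\quad\text{ as } r\to\infty\ .
$$
\end{Result}

\begin{proof}[Proof of Lemma~\ref{lem:poles}]
We first bound $m$ on a sequence of circles, using the standard estimate for logarithmic derivatives. Write $F(z)=cz^\ell F_1(z)$ with $F_1(0)=1$. Let $2s$ run through the given radii and put $B=\log\max_{|z|=2s}|F_1(z)|$, so that $0\le B=O(s^C)$. By Jensen's formula, $F_1$ has $N\le B/\log2$ zeros in $|z|\le s$. By the same formula the mean of $\log|F_1|$ on $|z|=s$ is non-negative, so the mean of its absolute value is at most $2B$. Differentiating the Poisson--Jensen formula gives, for $|z|<s$,
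$$
\frac{F_1'(z)}{F_1(z)}=\frac1{2\pi}\int_0^{2\pi}\frac{2se^{i\alpha}\log|F_1(se^{i\alpha})|}{(se^{i\alpha}-z)^2}\,d\alpha+\sum_{|a|<s}\left(\frac1{z-a}+\frac{\bar a}{s^2-\bar az}\right),
$$
where the sum is over the zeros of $F_1$. Choose $t\in[s/4,s/2]$ at distance at least $s/(8N+8)$ from each of these $|a|$. This is possible because the excluded intervals have total length less than $s/4$. On $|z|=t$ we obtain
$$
\left|\frac{F_1'(z)}{F_1(z)}\right|\le\frac{16B+N(8N+10)}{s}\ .
$$
Hence there is a constant $C'$ such that
\begin{equation}
\max_{|z|=t}|m(z)|\le t^{C'}\quad\text{ for a sequence of radii } t\to\infty\ .
\label{eq:circles}
\end{equation}

Now suppose that a component $D$ of $\{|m|>R\}$ contains no pole. Its boundary consists of piecewise analytic curves on which $|m|=R$. By the maximum principle, $D$ is unbounded. Its complement is also unbounded, since otherwise $1/m$ would be bounded near $\infty$ and $m$ would be rational. Result~\ref{res:fuchs} then contradicts (\ref{eq:circles}).
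\end{proof}

For Lemma~\ref{lem:inverse} we need two facts from differential Galois theory \citep[Chapter~1]{PS}. Write $K\langle\cdot\rangle$ for the differential field generated over $K$ by the listed elements. Let $K$ be a differential field with constants $\CC$, and consider an equation of order $d$ as in step (iv) with coefficients in $K$. A \emph{Picard--Vessiot extension} for this equation is a differential field $K\langle\mathbf v\rangle$ with constants $\CC$, where $\mathbf v$ is a row of $d$ solutions that are linearly independent over $\CC$.

\begin{Result}
\label{res:pv}
\begin{enumerate}[(i)]
\item Any two Picard--Vessiot extensions for the same equation are differentially isomorphic over $K$.
\item Each differential automorphism of $K\langle\mathbf v\rangle$ over $K$ sends $\mathbf v$ to $\mathbf vM$ for a constant matrix $M$. These matrices form a Zariski closed subgroup $\Gal(K)$ of $GL_d(\CC)$.
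\end{enumerate}
\end{Result}

We also use the fact that a connected open subset of $\CC$ remains path connected when countably many points are removed.

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Denote the inverse by $\lambda$. Suppose that $\lambda=f_n$ as in Definition~\ref{def:cf}, on a disc $U$ centred at $\mu_0$. The first step follows \citet{Khov}.

\medskip\noindent\emph{Step 1: the monodromy group.}
We claim that there is a countable set $S$ such that all the $f_j$ can be continued holomorphically along every path in $\CC\setminus S$ that starts in $U$. Assume this for $f_0,\ldots,f_{j-1}$, and let $X$ be the Riemann surface of all holomorphic continuations of this tuple. It is connected and second countable, so a non-zero meromorphic function on $X$ has countably many zeros and poles. In cases (i) and (ii) of Definition~\ref{def:cf}, $f_j$ can be continued along every path in $X$, and $S$ needs no change. In case (iii), take the monic minimal polynomial of $f_j$ over the field of meromorphic functions on $X$. Add to $S$ the projections of the poles of its coefficients and of the zeros of its discriminant. In case (iv), add the projections of the poles of the coefficients of the equation. This proves the claim by induction.

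Fix $b\in U\setminus S$ and regard the $f_j$ as germs at $b$. Let $\mathcal M$ be the field of meromorphic germs at $b$. Let $\mathcal F\subset\mathcal M$ be the differential subfield of germs that can be continued meromorphically along every path in $\CC\setminus S$ starting at $b$. Continuation around a loop in $\CC\setminus S$ based at $b$ is a differential automorphism of $\mathcal F$, and these automorphisms form a group $G$. Let $H_j$ be the subgroup fixing $f_0,\ldots,f_j$, so that $H_0=G$. For each $1\le j\le k$, one of the following holds:
\begin{enumerate}
\item[(A)] $H_j$ contains all commutators of elements of $H_{j-1}$;
\item[(F)] $H_j$ contains the kernel of a homomorphism $\pi$ from $H_{j-1}$ to a finite group.
\end{enumerate}
Indeed, $H_j=H_{j-1}$ in case (i) and for a derivative. For an antiderivative, $g\mapsto gf_j-f_j$ is a homomorphism from $H_{j-1}$ to $(\CC,+)$ with kernel $H_j$. In case (iii), $H_{j-1}$ permutes the finitely many roots of the polynomial that lie in $\mathcal F$, which gives (F).

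\medskip\noindent\emph{Step 2: loops near infinity.}
The function $\lambda$ extends holomorphically to a union $W$ of discs centred at the points of $[\mu_0,\infty)$, and $m(\lambda(\mu))=\mu$ on $W$. Taking the discs small enough ensures that $\lambda(\mu)\to\infty$ as $\mu\to\infty$ in $W$. We may assume that $U$ was shrunk at the outset so that $U\subset W$. Following a chain of these discs, choose a path $\beta:[0,\infty)\to W\setminus S$ with $\beta(0)=b$ and $\beta(t)\to\infty$.

For $R=1,2,\ldots$, choose increasing times $t_R$ with $|\beta(t)|>R$ for all $t\ge t_R$. Consider the loops that follow $\beta$ to a point $\beta(t)$ with $t\ge t_R$, describe a loop in $\{|\mu|>R\}\setminus S$, and return along $\beta$. Let $\Gamma_R\subset G$ be the set of automorphisms that they induce. Every such loop can also be described with $t=t_R$, so $\Gamma_R$ is a subgroup, and $\Gamma_1\supset\Gamma_2\supset\cdots$.

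Each pole $z_*$ of $m$ is simple. So $m$ has a single-valued local inverse $\lambda_*$, defined on some set $\{|\mu|>R_*\}$, with $\lambda_*(\mu)\to z_*$ as $\mu\to\infty$. Call a germ in $\mathcal F$ \emph{polar} if its continuation along $\beta$ eventually coincides with such a $\lambda_*$. We have three properties:
\begin{enumerate}
\item[(P1)] each polar germ is fixed by $\Gamma_R$ for all large $R$;
\item[(P2)] $\lambda$ is not polar;
\item[(P3)] for every $R$ there is $g\in\Gamma_R$ such that $g\lambda$ is polar.
\end{enumerate}
Property (P1) holds for $R\ge R_*$ because $\lambda_*$ is single-valued. Property (P2) holds because $\lambda(\beta(t))\to\infty$.

To prove (P3), note that the curve $\lambda(\beta(t))$, $t\ge t_R$, lies in one component $D$ of $\{|m|>R\}$. By (\ref{eq:indirect}), $D$ contains a pole $z_*$. Fix $t\ge t_R$ so large that $|\beta|>R_*$ on $[t,\infty)$ and $\lambda_*(\beta(t))\in D$. Let $E$ be the countable set made up of $m^{-1}(S)$ and the poles and critical points of $m$. Neither $\lambda(\beta(t))$ nor $\lambda_*(\beta(t))$ lies in $E$, so we can join them by a path $\eta$ in $D\setminus E$. Then $m\circ\eta$ is a loop in $\{|\mu|>R\}\setminus S$ based at $\beta(t)$. The local inverses of $m$ along $\eta$ continue $\lambda$ to $\lambda_*$ around this loop, which proves (P3).

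\medskip\noindent\emph{Step 3: fixing $f_1,\ldots,f_k$.}
We show by induction on $j\le k$ that
\begin{equation}
\text{for every $R$ there is $g\in\Gamma_R\cap H_j$ such that $g\lambda$ is polar.}
\label{eq:stage1}
\end{equation}
For $j=0$ this is (P3). Assume it for $j-1$ and put $\Lambda_R=\Gamma_R\cap H_{j-1}$. Since the groups decrease, it is enough to treat large $R$. Choose $g\in\Lambda_R$ with $g\lambda$ polar. By (P1), choose $R'\ge R$ such that $\Gamma_{R'}$ fixes $g\lambda$.

In case (A), choose $h\in\Lambda_{R'}$ with $h\lambda$ polar. The commutator $hg^{-1}h^{-1}g$ lies in $\Gamma_R\cap H_j$. Since $h^{-1}$ fixes $g\lambda$,
$$
(hg^{-1}h^{-1}g)\lambda=hg^{-1}(g\lambda)=h\lambda\ ,
$$
which is polar.

In case (F), the finite groups $\pi(\Lambda_R)$ decrease, so they are all equal for large $R$. For such $R$ there is $h\in\Lambda_{R'}$ with $\pi(h)=\pi(g)$. Then $h^{-1}g$ lies in $\Gamma_R\cap H_j$, and $(h^{-1}g)\lambda=g\lambda$ is polar. This proves (\ref{eq:stage1}).

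\medskip\noindent\emph{Step 4: fixing $f_{k+1},\ldots,f_n$.}
Let $K_R^k\subset\mathcal F$ be the fixed field of $\Gamma_R\cap H_k$. It is a differential field containing $\CC$ and $f_0,\ldots,f_k$. For $j>k$, let $\mathbf v_j$ be a basis of solutions at $b$ of the equation for $f_j$, and put $K_R^j=K_R^{j-1}\langle\mathbf v_j\rangle\subset\mathcal M$. The fields $K_R^j$ contain $f_0,\ldots,f_j$ and increase with $R$. By (P1), each polar germ lies in $K_R^j$ for all large $R$. We show by induction on $j=k,\ldots,n$ that
\begin{equation}
\begin{gathered}
\text{for every $R$ there is a differential embedding } \sigma:K_R^j\langle\lambda\rangle\to\mathcal M\\
\text{that is the identity on $K_R^j$ and for which $\sigma\lambda$ is polar.}
\end{gathered}
\label{eq:stage2}
\end{equation}
For $j=k$ this follows from (\ref{eq:stage1}). Assume it for $j-1$, and abbreviate $K_R=K_R^{j-1}$ and $\mathbf v=\mathbf v_j$.

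The constants of $\mathcal M$ are $\CC$, so $K\langle\mathbf v\rangle$ is a Picard--Vessiot extension of $K$ for every differential field $K$ between $K_1$ and $\mathcal M$. Restricting automorphisms shows that $\Gal(K_1)\supset\Gal(K_2)\supset\cdots$. These groups are Zariski closed by Result~\ref{res:pv}(ii), so they are all equal for large $R$. It is enough to treat such $R$, because smaller values follow by restriction.

Take $\sigma$ from the induction hypothesis and put $x=\sigma\lambda$. Choose $R'\ge R$ with $x\in K_{R'}$. The isomorphism $\sigma:K_R\langle\lambda\rangle\to K_R\langle x\rangle$ fixes the coefficients of the equation. By Result~\ref{res:pv}(i), it extends to a differential isomorphism
$$
\tilde\sigma:K_R\langle\lambda,\mathbf v\rangle\to K_R\langle x,\mathbf v\rangle\subset K_{R'}\langle\mathbf v\rangle\ .
$$
As $\tilde\sigma\mathbf v$ is again a basis of solutions, $\tilde\sigma\mathbf v=\mathbf vM$ for an invertible constant matrix $M$. Thus $\tilde\sigma$ restricts to an automorphism of $K_R\langle\mathbf v\rangle$ over $K_R$, and $M\in\Gal(K_R)=\Gal(K_{R'})$. Let $\tau$ be the automorphism of $K_{R'}\langle\mathbf v\rangle$ over $K_{R'}$ with $\tau\mathbf v=\mathbf vM$. Then $\tau^{-1}\tilde\sigma$ is the identity on $K_R\langle\mathbf v\rangle=K_R^j$, and it sends $\lambda$ to the polar germ $\tau^{-1}x=x$. This proves (\ref{eq:stage2}).

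Finally, $\lambda=f_n$ belongs to $K_R^n$. So (\ref{eq:stage2}) with $j=n$ says that $\lambda=\sigma\lambda$ is polar, contradicting (P2).
\end{proof}

\section{Proof of Theorem 1 and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $V(\mu)\le C\mu$ for large $\mu$, then integrating (\ref{eq:score}) gives $\log\lambda(\mu)\ge C^{-1}\log\mu-O(1)$. So we may assume (\ref{eq:growth}). Then $\lambda(\mu)$ is unbounded, so $Z$ is entire, and $m(r)\le r^{C_1}$ for some $C_1$ and a sequence $r\to\infty$. The weights are non-negative and $m$ is increasing, so for $r\ge1$,
$$
\log\max_{|z|=r}|Z(z)|=\log Z(1)+\int_1^r\frac{m(t)}{t}\,dt\le\log Z(1)+m(r)\log r\ .
$$
Hence $Z$ satisfies the growth condition of Lemma~\ref{lem:poles}.

Assume (a). The function $m=zZ'/Z$ is meromorphic with only simple poles, and on $(0,\infty)$ it satisfies $m'>0$ and $m\to\infty$. By Lemmas~\ref{lem:poles} and~\ref{lem:inverse}, it must be rational. So $Z$ has finitely many zeros, and $Z=Pe^Q$ with $P$ a polynomial and $Q$ entire. Since $Q'=Z'/Z-P'/P$ is both entire and rational, $Q$ is a polynomial. This is (b).

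If (b) holds, then $m=\lambda Q'+\lambda P'/P$ is rational, which gives (c). Statement (c) implies (a) by Definition~\ref{def:cf}. Finally, $q=\deg Q\ge1$ because $m$ is unbounded. Therefore $m(\lambda)\sim c\lambda^q$ and $\lambda m'(\lambda)\sim qc\lambda^q$ for some $c>0$, and $V(\mu)/\mu\to q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:under}]
By Theorem~\ref{thm:main} and the bound $V(\mu)\le\mu$, a closed form exists if and only if $Z(\lambda)=P(\lambda)e^{c\lambda}$ with $c>0$. The identity
$$
\sum_{y=0}^\infty y(y-1)\cdots(y-j+1)\frac{(c\lambda)^y}{y!}=(c\lambda)^je^{c\lambda}
$$
shows that this is equivalent to (\ref{eq:wp}), with $\deg p=\deg P$. In that case $m(\lambda)=c\lambda+\deg p+O(1/\lambda)$ and $\lambda m'(\lambda)=c\lambda+O(1/\lambda)$, which gives the expansion of $V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cmp} and Table~\ref{tab:1}]
The CMP rate is $\mu/(1+\mu)$ for $\nu=0$ and $\mu$ for $\nu=1$. In every other case in the table, $Z$ is entire of finite order $\limsup_y(y\log y)/\log(1/w_y)$. Then (\ref{eq:growth}) holds, because $m(r)\le\log Z(er)-\log Z(r)$. A closed form therefore requires $Z=Pe^Q$, and the order must be the positive integer $\deg Q$. This excludes the double Poisson, of order $1/\theta<1$, and the discrete normal, of order $0$. It also excludes the CMP, of order $1/\nu$, unless $\nu=1/q$ for an integer $q\ge2$.

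Suppose that $\nu=1/q$ with $q\ge2$ and $Z=Pe^Q$, where we may take $Q(0)=0$. All the weights lie in the field generated over $\mathbb Q$ by the coefficients of $P$ and $Q$. The algebraic numbers in a finitely generated field form a number field. This number field contains $w_{\ell-1}/w_\ell=\ell^{1/q}$ for every prime $\ell$, so every prime ramifies in it, which is impossible.

The three remaining families have order $1$, so they have a closed form exactly when $y!\,w_y=p(y)c^y$. For the hyper-Poisson, $y!\,w_y\sim y^{1-\gamma}$, which forces $\gamma=1$. For the power-weighted Poisson, $y!\,w_y\sim y^r$, which forces $r\in\{0,1,2,\ldots\}$. Both conditions are clearly sufficient. For the zero-truncated Poisson we would need $p\equiv1$ and $p(0)=0$.
\end{proof}

\section{Proof of Propositions 1--3}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
By Corollary~\ref{cor:under}, each $\theta$ gives weights of the form (\ref{eq:wp}). We first bound the degree uniformly. The Hankel matrix with entries $(i+j)!\,w_{i+j}(\theta)$, $i,j\ge0$, has rank $\deg p+1$, since the translates of $p$ span all polynomials of degree at most $\deg p$. So the set $\Theta_d$ on which $\deg p\le d$ is the common zero set of the minors of order $d+2$, which are analytic in $\theta$. By Baire's theorem some $\Theta_d$ has an interior point, and by the identity theorem $\Theta_d=\Theta$.

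Now take any sequence of counts $Y_i$ from the model with means $\mu_i\to\infty$. It suffices to find a subsequence along which ${\rm Var}(Y_i)/\mu_i$ has a positive limit and $\max_y\Pr(Y_i=y)\to0$. The pmf of $Y_i$ is proportional to $h_i(y)\lambda_i^y/y!$, where $h_i$ is a non-zero polynomial of degree at most $d$ that is non-negative at $y=0,1,2,\ldots$.

We claim that $\lambda_i\to\infty$. Scale $h_i$ so that its maximum on $\{0,\ldots,d\}$ is $1$. Lagrange interpolation gives $h_i(y)\le C_d(1+y)^d$, while the normalizing sum is at least $\min(1,\lambda_i^d)/d!$. Hence
$$
\mu_i\le d+\frac{d!\,C_d}{\min(1,\lambda_i^d)}\sum_{y>d}\frac{y(1+y)^d\lambda_i^y}{y!}\ .
$$
The right-hand side is bounded whenever $\lambda_i$ is bounded above, which proves the claim.

Let $N_i$ be Poisson$(\lambda_i)$ and put $X_i=(N_i-\lambda_i)/\sqrt{\lambda_i}$. Let $q_i(x)$ be the positive multiple of $h_i(\lambda_i+\sqrt{\lambda_i}\,x)$ whose coefficient vector has unit length. Along a subsequence, $q_i$ converges to a non-zero polynomial $q$. This limit is non-negative on $\RR$, because the supports of the $X_i$ become dense. All moments of $X_i$ converge to the standard normal moments. Therefore the moments
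$$
E\left[\left(\frac{Y_i-\lambda_i}{\sqrt{\lambda_i}}\right)^{j}\right]=\frac{E[X_i^j\,q_i(X_i)]}{E[q_i(X_i)]}
$$
converge to those of the density proportional to $q(x)e^{-x^2/2}$. It follows that $\mu_i/\lambda_i\to1$, and that ${\rm Var}(Y_i)/\mu_i$ converges to the variance of this density, which is positive. Finally, the Cauchy--Schwarz inequality gives
$$
\max_y\Pr(Y_i=y)\le\frac{\{E[q_i(X_i)^2]\,\max_y\Pr(N_i=y)\}^{1/2}}{E[q_i(X_i)]}\to0\ ,
$$
as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:omin}]
Let $A$ be the set of real $a\ge0$ with the following property: for every $\varepsilon>0$ there is $\theta\in\Theta$ such that $|E_\theta(t^Y)-t^a|<\varepsilon$ for all $t\in(0,1)$. This is a first-order definition, so $A$ is definable. A limit of probability generating functions on $(0,1)$ is a power series in $t$, so $A$ contains only integers. By o-minimality, $A$ is finite. If distributions in the model converge to the point mass at $y$, then their generating functions converge uniformly to $t^y$, and so $y\in A$.
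\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
After a reflection we may assume that the support is unbounded above. The mean $m=L'/L$ then satisfies $m'>0$ on $\RR$ and $m(u)\to\infty$ as $u\to\infty$. The function $L$ is entire. Since the variance $(\log L)''$ is bounded on $\RR$, we have $|L(z)|\le L(\operatorname{Re}z)\le\exp\{C(1+|z|^2)\}$.

If the inverse of $m$ has a closed form, then $m$ is rational by Lemmas~\ref{lem:poles} and~\ref{lem:inverse}. As in the proof of Theorem~\ref{thm:main}, $L=Pe^Q$ for polynomials $P$ and $Q$, which can be taken real because $L$ is real on $\RR$. Since $m\to\infty$ and $m'$ is bounded, $Q$ is quadratic with positive leading coefficient. Thus $e^Q$ is the Laplace transform of a multiple $\varphi$ of a normal density, and $Pe^Q$ is the Laplace transform of $P(-d/dx)\varphi$. This function is a polynomial times $\varphi$, and it is the density of $\kappa$ by uniqueness of Laplace transforms. Conversely, any such density has a rational mean function, whose inverse is algebraic.
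\end{proof}

\end{document}
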